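# Orthogonal Interactions Make Sparse Additive Effects Tractable in Large Data Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LORIS model of Robin et al., the mean of a data frame is the sum of sparse additive effects and a low-rank interaction, which is required to be orthogonal to the nonzero effects. This condition looks like an identifiability convention, and existing estimators do not use it. We ask what it is worth, for group effects and Gaussian data. It leaves the minimax risk essentially unchanged, but it determines what can be computed. With orthogonality, we give a convex *lifted least squares* method whose cost per effect is logarithmic, whereas existing bounds are linear in the group size. It needs no incoherence and no condition on the support. With $p$ columns and a constant fraction of nonzero effects, it is minimax optimal at rank $p^\delta$ for every $\delta<1/2$. A semidefinite variant covers every $\delta<1$ in tall frames. Without orthogonality, and assuming noisy $K$-XOR is hard, no polynomial-time estimator improves on subtracting the group means once the groups are large. At high rank we determine the order of the sparsity at which this happens.

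## 1 Introduction

The rows of a large data frame often fall into known groups, such as hospitals or age categories. The usual practice is to subtract the group means from each column and fit a low-rank model to the residuals. This two-step procedure pays for every group effect, even when most are zero. Robin et al. [1, 2] proposed to estimate sparse effects and low-rank interactions jointly, by a doubly penalized likelihood. For an $n\times p$ frame with interaction of rank $r$, groups of size $d$ and $s$ nonzero effects, their error bound is of order $r(n+p)+sd$, up to logarithms.

Their model contains an unusual condition: the interaction is orthogonal to each *active* element of the dictionary. Since the active set is unknown, this is a nonconvex complementarity constraint. It enters neither the estimator of [1] nor the proof of its error bound. It also does not make the decomposition unique, because a single group effect can be read as an interaction of rank one.

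We ask whether this condition is of any use for estimating the mean of the data frame.

**Contributions** We show that orthogonality removes a computational barrier.

- In Section 3 we construct a polynomial-time estimator that exploits orthogonality and replaces the term $sd$ by the optimal $s\log(eq/s)$, where $q$ is the size of the dictionary (Theorem 1). A variant for tall frames handles rank $p^\delta$ for every $\delta<1$ (Theorem 2). These are our main results, and they are unconditional.
- In Section 4 we show, under the noisy $K$-XOR assumption, that orthogonality is needed. Without it, the two-step procedure is optimal among efficient estimators for large groups, including its leading constant (Theorem 3). At high rank the transition occurs at $s/q\asymp d^{-1/2}$ (Theorem 3 and Proposition 2).
- Under the same assumption, no tuning of the doubly penalized estimator improves on the two-step procedure in the worst case, even when orthogonality holds (Proposition 3).

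**Related work** For noisy low-rank plus sparse decomposition with bounded entries, the known bounds [1–4] contain $s$ times the squared amplitude of an effect. This term is necessary for estimating the two components separately [2, 3]. Exact recovery results avoid it by assuming incoherence, together with a random support [5] or at most a fraction of order $1/r$ of corruptions in every row and column [6]. We estimate the sum and make none of these assumptions. Chen [7] showed, using planted clique, that joint incoherence is needed to separate the components efficiently.

Our estimator borrows from Welch–Berlekamp decoding [8] the idea of multiplying by a structured function that vanishes at the errors. Here the interaction is itself such a function. Polynomial liftings were used for matrix completion in [9], and Rademacher bounds for sum-of-squares relaxations in [10]. The reduction in Section 4 follows Daniely's approach to learning halfspaces [11] and uses his interpolating polynomial, a device that also underlies the non-rigidity results of [12]. To reach the exponent $1/2$ we replace it by a polynomial built from the Hamming code.

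**Notations** We write $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|$ for the Frobenius, nuclear and operator norms. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise, and $|u|$ is the Euclidean norm of a vector. Soft thresholding at level $\tau$ is $\mathsf T_\tau$. The positive constants $c,C$ are absolute unless they carry subscripts.

## 2 Problem Formulation

**Group effects model** The $n=md$ rows are split into known groups $I_1,\dots,I_m$ of size $d$. The dictionary consists of the $q=mp$ indicator matrices $X(g,j)$ of the sets $I_g\times\{j\}$, as in the simulations of [1]. We observe
$$Y=M^0+\sigma E,\qquad M^0=\sum_{g,j}\alpha_{gj}X(g,j)+\Theta ,$$
where $E$ has independent standard Gaussian entries. The case $d=1$ is the usual low-rank plus sparse model. Consider two assumptions.

**H1.** $\operatorname{rank}\Theta\le r$, $\|\alpha\|_0\le s$, $\|\Theta\|_\infty\le a$ and $\|\alpha\|_\infty\le a$.

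**H2.** $\langle\Theta,X(g,j)\rangle=0$ whenever $\alpha_{gj}\neq0$.

The two sup-norm bounds and H2 together form the first assumption of [1]. Let $\mathcal M$ be the set of matrices $M^0$ with a decomposition satisfying H1, and $\mathcal M^\perp$ the set of those with a decomposition satisfying H1 and H2. The risk is
$$\mathcal R(\hat M,M^0)=\sigma^{-2}\,\mathbb E\|\hat M-M^0\|_F^2 .$$
The parameters $r,s\ge1$, $a$ and $\sigma$ are known. We put $N=m+p$ and
$$A=a\sqrt d/\sigma ,$$
and we assume $A\geq1$. Thus $A$ is the largest signal-to-noise ratio of one effect. The term $sd$ of [1] corresponds to $sA^2$.

**Reduction to group means** Let $J\in\mathbb R^{n\times m}$ have the orthonormal columns $d^{-1/2}\mathbf 1_{I_g}$. Then
$$\bar Y:=J^\top Y/\sigma=\mu+Z,\qquad \mu=L+S,\qquad L=J^\top\Theta/\sigma,\qquad S=\sqrt d\,\alpha/\sigma ,$$
where $Z$ is a standard Gaussian $m\times p$ matrix. Under H1, $L$ has rank at most $r$ and $\|L\|_\infty,\|S\|_\infty\le A$. Assumption H2 says that
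$$L\circ S=0 .$$

Let $\hat W$ be a best rank-$r$ approximation of $(I-JJ^\top)Y$. The matrix $\hat W-(I-JJ^\top)\Theta$ has rank at most $2r$ and operator norm at most $2\sigma\|E\|$, and its columns are orthogonal to those of $J$. Hence any estimator $\hat\mu$ yields an estimator $\hat M=\sigma J\hat\mu+\hat W$ with
$$0\le \mathcal R(\hat M,M^0)-\mathbb E\|\hat\mu-\mu\|_F^2\le Cr(n+p). \tag{1}$$
The two-step procedure is $\hat\mu=\bar Y$. Its risk is $q+O(r(n+p))$.

**Statistical Guarantees** Standard arguments, recalled in Appendix A, show that H2 hardly matters when computation is free.

**Proposition 1.** *If $A^2\ge\log(eq/s)$, then*
$$c\,s\log\frac{eq}{s}\le\inf_{\hat M}\sup_{\mathcal M^\perp}\mathcal R\le\inf_{\hat M}\sup_{\mathcal M}\mathcal R\le C\Big(s\log\frac{eq}s+r(n+p)\log(2Aq)\Big).$$

For asymptotic statements we use the following regime, in which $r(n+p)\log q=o(q)$.

**(R)** The numbers $a,\sigma,d$ and $\epsilon,\delta\in(0,1)$ are fixed, $p\to\infty$, $p\le m\le p^{O(1)}$, $r=\lfloor p^\delta\rfloor$ and $s=\lfloor\epsilon q\rfloor$.

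## 3 A Lifted Least Squares Method

**Proposed Method** Under H2, the low-rank pair $(L,L\circ L)$ equals $(\mu,\mu\circ\mu)$ off the support of $S$, and equals $(0,0)$ on it. We look for a norm on $\mathbb R^2$ in which $(\theta,\theta^2)$ is close to the origin however large $\theta$ is, but which still controls the slope $\theta=\theta^2/\theta$. Given a pilot estimate $t$ of $\theta$, the quadratic form
$$\psi_t(u,v)=\frac{u^2+(v-tu)^2}{1+t^2}$$
has both properties. For $m\times p$ matrices we write $\Psi(L',V')=\sum_{g,j}\psi_{t_{gj}}(L'_{gj},V'_{gj})$. Measured by $\Psi$, the nonzero effects are a misspecification of total size $O(s)$, whatever their amplitude.

> **Algorithm 1 (lifted least squares).** Set $\tau=\sqrt{2\log(eq/s)}$ and $\lambda=C_0\sqrt N/\tau$, with $C_0$ a large absolute constant.
>
> 1. *Split.* Draw independent standard Gaussian matrices $W_1,W_2,W_3$, with average $\bar W$. Put $x^{(i)}=\tau^{-1}(\bar Y/\sqrt3+W_i-\bar W)$. Let $t$ be $x^{(1)}$ clipped entrywise to $[-A,A]$.
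> 2. *Fit.* Let $(\hat L,\hat V)$ minimize
> $$\tfrac12\Psi\big(L'-x^{(2)},\;V'-x^{(2)}\circ x^{(2)}+\tau^{-2}\mathbf 1\mathbf 1^\top\big)+\lambda\|L'\|_\star+\lambda\|V'\|_\star .$$
> 3. *Decode.* Entrywise, put $\tilde\theta=\hat L(1+\hat V)/(1+\hat L^2)$.
> 4. *Correct.* Put $\hat\mu=\sqrt3\,\tau\,\{\tilde\theta+\mathsf T_1(x^{(3)}-\tilde\theta)\}$ and return $\hat M=\sigma J\hat\mu+\hat W$.

Step 1 is the usual Gaussian sample-splitting device.

**Computation Complexity** The matrix of $\psi_t$ has trace at most $2$ and determinant $(1+t^2)^{-2}$. The smooth part of Step 2 therefore has condition number $O(A^4)$. The proximal gradient method converges linearly, with two $m\times p$ singular value decompositions per iteration.

**Theorem 1.** *Assume H1 and H2. Algorithm 1 satisfies*
$$\mathcal R(\hat M,M^0)\le C\Big(s\log\frac{eq}{s}+r(n+p)+A^4r^2(m+p)\Big).$$

The proof is in Appendix A. The coefficient of $s$ depends neither on the amplitude nor on the rank. When $A^2\ge\log(eq/s)$, the bound is minimax optimal whenever its first term dominates, and this allows $A$ to grow as a power of $p$. In regime (R) the first term dominates for every $\delta<1/2$.

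**Higher Ranks in Tall Frames** When $r$ exceeds $\sqrt{2p}$, the matrix $L\circ L$ can have full rank. We replace its nuclear norm by a finer relaxation. Given $\delta\in(0,1)$, let $k$ be the least power of two with $k\ge4/(1-\delta)$, and put $\kappa=p^{-(1-\delta)/2}$.

Introduce variables $U\in\mathbb R^{p\times r}$, with rows $u_j$, and $w_1,\dots,w_m\in\mathbb R^r$. With slack variables $R\in\mathbb R^{r\times r}$, $y_j$ and $y'_g$, consider the equations
$$U^\top U+R^\top R=I_r,\qquad |u_j|^2+y_j^2=\kappa,\qquad |w_g|^2+y_g'^2=1. \tag{2}$$
A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ that sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations (2). Let $\mathcal V$ be the set of all matrices
$$V_{gj}=A^2p\;\tilde{\mathbb E}\,(u_j^\top w_g)^2$$
obtained from pseudo-expectations. **Algorithm 2** is Algorithm 1 with the penalty $\lambda\|V'\|_\star$ replaced by the constraint $V'\in\mathcal V$. Step 2 is now a semidefinite program of size $q^{O(k)}$.

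**Theorem 2.** *Assume H1 and H2, $r\le p^\delta$ and $m\ge p^{4k+2}$. Algorithm 2 satisfies*
$$\mathcal R(\hat M,M^0)\le C\Big(s\log\frac{eq}{s}+r(n+p)\Big)+C_\delta A^4\,q\,p^{-(1-\delta)/k}\log^2(eq).$$

The proof is in Appendix B. In regime (R) the last term is $o(q)$.

## 4 Computational Limits

**Noisy XOR** An instance of $K$-XOR on $\nu$ variables consists of $p$ independent uniform $K$-tuples $T_j$ of distinct elements of $\{1,\dots,\nu\}$, with labels $y_j\in\{\pm1\}$. Under the *null* law the labels are independent uniform signs. Under the *planted* law, a secret $x\in\{\pm1\}^\nu$ is drawn uniformly and $y_j=\prod_{v\in T_j}x_v$, with each label flipped independently with probability $\eta$.

**H3.** For all fixed $K\ge3$, $\eta\in(0,1/2)$ and $\beta<K/2$, every family of polynomial-size circuits distinguishes the two laws with advantage $o(1)$ when $p\le\nu^\beta$.

This is the standard sparse LPN conjecture. See [10, 11, 13] for its variants and the evidence for them. We call an estimator *efficient* if randomized polynomial-size circuits compute it from the data rounded to polynomially many bits. This includes all polynomial-time algorithms.

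**Theorem 3.** *Assume H3 and regime (R), and let $\xi>0$. Every efficient estimator satisfies*
$$\liminf\; q^{-1}\sup_{\mathcal M}\mathcal R\ \ge\ 1-\xi$$
*in each of the following cases:*

*(i) $\epsilon A^{\delta^2/45}\ge C_{\xi,\delta}$;*

*(ii) $\epsilon A\ge C_\xi$ and $\delta\ge1-1/A$.*

*Moreover, if $A\ge4$ and $\delta\ge1-1/A$, the lower limit is at least $c\min(1,\epsilon A)$ for every $\epsilon$.*

The condition on $\epsilon A$ in (ii) has the right order.

**Proposition 2.** *Under H1 alone, a convex estimator satisfies*
$$\mathcal R(\hat M,M^0)\le C\Big(sA\sqrt{\log\big(e+\tfrac{q}{sA}\big)}+r(n+p)+Ar(m+p)\Big).$$

So, without H2 and at high rank, efficient estimators beat the two-step procedure by an unbounded factor when $\epsilon A\to0$, and gain nothing when $\epsilon A\to\infty$.

**Comparison to the Doubly Penalized Estimator** The algorithm of [1] drops the sup-norm constraints and minimizes
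$$\tfrac12\Big\|Y-\sum_{g,j}\alpha_{gj}X(g,j)-\Theta\Big\|_F^2+\lambda_S\|\alpha\|_1+\lambda_L\|\Theta\|_\star . \tag{3}$$

**Proposition 3.** *Assume H3 and regime (R), and let $\xi>0$. If $A\ge C_{\xi,\epsilon,\delta}$, then for every deterministic choice of $\lambda_S,\lambda_L$, possibly depending on $p$, the fit (3) satisfies $\liminf q^{-1}\sup_{\mathcal M^\perp}\mathcal R\ge1-\xi$.*

These three results are proved in Appendix C. Table 1 collects our findings.

| | With orthogonality | Without orthogonality |
|---|---|---|
| Best estimator | $\asymp\epsilon\log(e/\epsilon)$ | $\asymp\epsilon\log(e/\epsilon)$ |
| Best efficient estimator | $\asymp\epsilon\log(e/\epsilon)$ | in $[1-\xi,1]$ † |
| Estimator (3), best tuning | $\ge1-\xi$ † | $\ge1-\xi$ † |
| Two-step procedure | $1$ | $1$ |

*Table 1: Asymptotic worst-case risk divided by $q$ in regime (R), for $A\ge C_{\xi,\epsilon,\delta}$, when $\delta<1/2$ or $m\ge p^{4k+2}$. Entries marked † assume H3.*

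**Conclusion** Orthogonality between interactions and active effects changes the best efficient risk from that of group means to the minimax rate. Our analysis covers complete Gaussian data and balanced groups, and the computational lower bounds are for fixed $A$. We have not treated missing values or other exponential families. It also remains open whether orthogonality helps when $m\asymp p$ and $r\gg\sqrt p$.

## References

1. G. Robin, H.-T. Wai, J. Josse, O. Klopp, É. Moulines. Low-rank interaction with sparse additive effects model for large data frames. *NeurIPS*, 2018.
2. G. Robin, O. Klopp, J. Josse, É. Moulines, R. Tibshirani. Main effects and interactions in mixed and incomplete data frames. *JASA*, 2020.
3. A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.
4. O. Klopp, K. Lounici, A. Tsybakov. Robust matrix completion. *Probab. Theory Related Fields*, 2017.
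5. E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.
6. D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 2011.
7. Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2015.
8. L. Welch, E. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
9. G. Ongie, R. Willett, R. Nowak, L. Balzano. Algebraic variety models for high-rank matrix completion. *ICML*, 2017.
10. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
11. A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
12. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
13. G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.
14. R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.
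15. R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 2008.
16. I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.
17. G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 2011.
18. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.
19. J. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.*, 2018.

## A Statistical guarantees

### A.1 Technical results

We use three standard facts.

**Lemma 1.**

*(a) If $G\in\mathbb R^{m\times p}$ has independent centered entries of sub-exponential norm at most $b$, then $\mathbb P(\|G\|>Cb\sqrt N)\le CN^{-4}$.*

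*(b) If $\operatorname{rank}B\le r'$ and $\|G\|\le\lambda$, then for every $\Delta$,*
$$\langle G,\Delta\rangle+\lambda(\|B\|_\star-\|B+\Delta\|_\star)\le2\lambda\sqrt{2r'}\,\|\Delta\|_F .$$

*(c) If $z\sim\mathcal N(0,1)$, then $\mathbb E(\mathsf T_\tau(u+z)-u)^2\le e^{-\tau^2/2}+\min(u^2,1+\tau^2)$.*

*Proof.* (a) Latała's theorem [14] bounds $\mathbb E\|G\|$ by a constant times
$$\max_g\Big(\sum_j\mathbb EG_{gj}^2\Big)^{1/2}+\max_j\Big(\sum_g\mathbb EG_{gj}^2\Big)^{1/2}+\Big(\sum_{g,j}\mathbb EG_{gj}^4\Big)^{1/4}\le Cb\sqrt N .$$
By [15, Theorem 4], $\mathbb P(\|G\|\ge2\mathbb E\|G\|+u)\le e^{-cu^2/b^2}+3e^{-cu/(b\log(eq))}$. Take $u=b\sqrt N$.

(b) Let $\Delta''$ be the part of $\Delta$ orthogonal to both the row and column spaces of $B$, and let $\Delta'=\Delta-\Delta''$. Then $\|B+\Delta\|_\star\ge\|B\|_\star+\|\Delta''\|_\star-\|\Delta'\|_\star$, so the left side is at most $2\lambda\|\Delta'\|_\star$. Finally, $\operatorname{rank}\Delta'\le2r'$ and $\|\Delta'\|_F\le\|\Delta\|_F$.

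(c) See [16, Section 8.2]. ∎

### A.2 Proof of Proposition 1

For the lower bound take $\Theta=0$. This is the sparse normal means problem, and the Fano argument for its rate [17] uses coordinates of size $c\sqrt{\log(eq/s)}\le A$.

For the upper bound, the matrices of rank at most $r$ and Frobenius norm at most $A\sqrt q$ have a $1$-net of log-cardinality at most $CrN\log(2Aq)$ [18, Lemma 3.1]. Let $\hat\mu$ be the least squares fit over all sums of a net point and an $s$-sparse matrix, and let $\mu'$ be such a sum with $\|\mu'-\mu\|_F\le1$. Then
$$\|\hat\mu-\mu\|_F^2\le1+2\langle Z,\hat\mu-\mu'\rangle .$$
The difference $\hat\mu-\mu'$ lies in one of $n_0$ fixed subspaces of dimension at most $s+1$, where $\log n_0\le s\log(eq/s)+CrN\log(2Aq)$. The maximum of $n_0$ chi-square variables with $s+1$ degrees of freedom has mean at most $C(s+\log n_0)$. Hence $\mathbb E\|\hat\mu-\mu\|_F^2\le C(s+\log n_0)$, and (1) concludes. ∎

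### A.3 Proof of Theorem 1

Put $\theta=\mu/(\sqrt3\tau)$ and $L^0=L/(\sqrt3\tau)$. Computing covariances shows that $x^{(i)}=\theta+Z^{(i)}/\tau$, with $Z^{(1)},Z^{(2)},Z^{(3)}$ independent standard Gaussian matrices. By H2, $\|\theta\|_\infty\le A$. Hence $\zeta=t-\theta$ satisfies $|\zeta|\le|Z^{(1)}|/\tau$ entrywise. Note that $\tau\ge1$. Define
$$z=(\theta,\theta\circ\theta),\qquad z^0=(L^0,L^0\circ L^0),\qquad \hat z=(\hat L,\hat V),$$
$$e_0^2=\Psi(z^0-z),\qquad e_1^2=\Psi(\hat z-z).$$
We drop the indices in entrywise computations.

**Cost of the effects.** By H2, $z-z^0$ equals $z$ on the support of $S$ and vanishes elsewhere. The Cauchy–Schwarz inequality gives $\theta^2=(t-\zeta)^2\le(1+t^2)(1+\zeta^2)$, so
$$\psi_t(\theta,\theta^2)=\frac{\theta^2(1+\zeta^2)}{1+t^2}\le(1+\zeta^2)^2. \tag{4}$$
The right side has mean at most $6$. Thus $\mathbb Ee_0^2\le6s$.

**The noise.** Let $\omega=Z^{(2)}/\tau$. The target in Step 2 is $z+(\omega,\,2\theta\omega+\omega^2-\tau^{-2})$. The $\Psi$-inner product of this noise term with a pair $(\Delta_1,\Delta_2)$ is $\langle G_1,\Delta_1\rangle+\langle G_2,\Delta_2\rangle$, where
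$$G_2=\frac{(t-2\zeta)\omega+\omega^2-\tau^{-2}}{1+t^2},\qquad G_1=\frac{\omega}{1+t^2}-tG_2 .$$
Each $G_i$ has independent entries, and they are centered because $\omega$ is independent of $t$. They are bounded in absolute value by $(1+2|\zeta|)|\omega|+|\omega^2-\tau^{-2}|$, which has sub-exponential norm at most $C/\tau$. By Lemma 1(a), the event $\mathcal E=\{\|G_1\|\le\lambda,\ \|G_2\|\le\lambda\}$ has probability at least $1-CN^{-4}$.

**Error in the lifted space.** Let $\Delta=\hat z-z^0$. Comparing the objective at $\hat z$ and at $z^0$ gives
$$e_1^2\le e_0^2+2\sum_{i=1}^2\Big\{\langle G_i,\Delta_i\rangle+\lambda\big(\|z^0_i\|_\star-\|\hat z_i\|_\star\big)\Big\}. \tag{5}$$
We have $u^2\le(1+t^2)\psi_t(u,v)$. Writing $v=(v-tu)+tu$, we also have $v^2\le(1+t^2)^2\psi_t(u,v)$. Therefore
$$\|\Delta_i\|_F\le(1+A^2)\Psi(\Delta)^{1/2}\le(1+A^2)(e_0+e_1).$$
Both components of $z^0$ have rank at most $r^2$. On $\mathcal E$, (5) and Lemma 1(b) give $e_1^2-e_0^2\le8\sqrt2\,\lambda r(1+A^2)(e_0+e_1)$, and so $e_1\le e_0+8\sqrt2\,\lambda r(1+A^2)$. Hence
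$$\mathbb E[e_1^2\mathbf 1_{\mathcal E}]\le C\big(s+A^4r^2N/\tau^2\big). \tag{6}$$

**Decoding.** Consider an entry with $|\zeta|\le1$. Let $(l,v)$ be the value of $\hat z$ there, and put $\psi=\psi_t(l-\theta,v-\theta^2)$. We claim that
$$\min\{1,(\tilde\theta-\theta)^2\}\le20\,\psi. \tag{7}$$
We may assume $\psi\le1/8$. Put $b_1=l-\theta$ and $b_2=v-\theta^2-tb_1$. Then $b_1^2+b_2^2=(1+t^2)\psi$ and $v-\theta l=b_2+\zeta b_1$. Thus
$$(\tilde\theta-\theta)^2=\Big(\frac{b_1+l(v-\theta l)}{1+l^2}\Big)^2\le\frac{b_1^2+(b_2+\zeta b_1)^2}{1+l^2}\le3\,\frac{1+t^2}{1+l^2}\,\psi .$$
Since $t=l-b_1+\zeta$, we have $1+t^2\le4+3l^2+\tfrac38(1+t^2)$. This gives $1+t^2\le6.4\,(1+l^2)$ and proves (7).

**Correction.** The matrix $x^{(3)}$ is independent of $\tilde\theta$. Lemma 1(c), with $u=\tau(\theta-\tilde\theta)$, gives
$$\mathbb E\|\hat\mu-\mu\|_F^2\le3qe^{-\tau^2/2}+6\tau^2\,\mathbb E\sum_{g,j}\min\{1,(\tilde\theta_{gj}-\theta_{gj})^2\}.$$
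The expected number of entries with $|\zeta|>1$ is at most $qe^{-\tau^2/2}\le s$. Also $q\,\mathbb P(\mathcal E^c)\le C$. By (7),
$$\mathbb E\|\hat\mu-\mu\|_F^2\le C\tau^2\big(s+\mathbb E[e_1^2\mathbf 1_{\mathcal E}]\big). \tag{8}$$
Combining (1), (6) and (8) proves the theorem. ∎

## B Proof of Theorem 2

Pseudo-expectations satisfy the Cauchy–Schwarz inequality for vectors of polynomials of degree at most $k$. For each variable $y$, the polynomial $1-y^2$ is a sum of squares modulo (2). It follows that $\tilde{\mathbb E}$ of every monomial lies in $[-1,1]$, and that $\mathcal V$ is compact and convex.

### B.1 The width of the relaxation

**Lemma 2.** *If $\Gamma$ is a standard Gaussian $m\times p$ matrix, then $\mathbb E\sup_{V\in\mathcal V}\langle\Gamma,V\rangle\le C_\delta A^2q\,p^{-(1-\delta)/k}$.*

*Proof.* Let $H_j=u_ju_j^\top$ and $B_g=\sum_j\Gamma_{gj}H_j$. Then
$$\langle\Gamma,V\rangle=A^2q\cdot\frac1m\sum_g\tilde{\mathbb E}\,w_g^\top B_gw_g .$$

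*Removing $w_g$.* Drop the index $g$. For $i=1,2,4,\dots,k/4$,
$$(\tilde{\mathbb E}\,w^\top B^iw)^2\le\tilde{\mathbb E}|w|^2\;\tilde{\mathbb E}|B^iw|^2\le\tilde{\mathbb E}\,w^\top B^{2i}w .$$
Moreover, $(\tilde{\mathbb E}\langle ww^\top,B^{k/2}\rangle)^2\le\tilde{\mathbb E}|w|^4\,\tilde{\mathbb E}\operatorname{tr}B^k\le\tilde{\mathbb E}\operatorname{tr}B^k$. Chaining these bounds and using Jensen's inequality gives
$$\langle\Gamma,V\rangle\le A^2q\Big(\frac1m\sum_g\tilde{\mathbb E}\operatorname{tr}B_g^k\Big)^{1/k}. \tag{9}$$

*The mean, for a fixed $\tilde{\mathbb E}$.* We check that the proof of the matrix Khintchine inequality by integration by parts (see [19]) uses only sums of squares. For even $l$ with $2\le l\le k$, we have the identity of polynomials in $U$
$$\mathbb E\operatorname{tr}B^l=\sum_j\sum_{i+i'=l-2}\mathbb E\operatorname{tr}(H_jB^iH_jB^{i'}).$$
Since $i+i'$ is even, the binary form $(x^i-y^i)(x^{i'}-y^{i'})$ is nonnegative. It is therefore a sum of squares of forms $f(x,y)$. Substitute for $x$ and $y$ the commuting self-adjoint operators $\mathsf L,\mathsf R$ of left and right multiplication by $B$. This gives
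$$2\operatorname{tr}(H_j^2B^{l-2})-2\operatorname{tr}(H_jB^iH_jB^{i'})=\sum_f\|f(\mathsf L,\mathsf R)H_j\|_F^2 ,$$
which is a sum of squares of polynomials of degree $l\le k$. Next, by (2),
$$\tilde{\mathbb E}\sum_j\operatorname{tr}(H_j^2B^{l-2})=\tilde{\mathbb E}\sum_j|u_j|^2\,|B^{l/2-1}u_j|^2\le\kappa\,\tilde{\mathbb E}\|UB^{l/2-1}\|_F^2\le\kappa\,\tilde{\mathbb E}\operatorname{tr}B^{l-2}.$$
Thus $\mathbb E\tilde{\mathbb E}\operatorname{tr}B^l\le(l-1)\kappa\,\mathbb E\tilde{\mathbb E}\operatorname{tr}B^{l-2}$. By induction and the choice of $k$,
$$\mathbb E\tilde{\mathbb E}\operatorname{tr}B^k\le r(k\kappa)^{k/2}\le k^{k/2}p^{\delta-1}. \tag{10}$$

*Uniformity in $\tilde{\mathbb E}$.* The average in (9) equals
$$\sum_{j_1,\dots,j_k}\Big(\frac1m\sum_g\Gamma_{gj_1}\cdots\Gamma_{gj_k}\Big)\,\tilde{\mathbb E}\operatorname{tr}(H_{j_1}\cdots H_{j_k}).$$
Each trace is a sum of $r^k$ monomials, so its pseudo-expectation is at most $p^k$ in absolute value. Each empirical moment differs from its mean by at most $C_k/\sqrt m$ in expectation. Hence the supremum over $\tilde{\mathbb E}$ of the deviation from the mean in (10) has expectation at most $C_kp^{2k}/\sqrt m\le C_k/p$. Insert this bound and (10) into (9), and apply Jensen's inequality. ∎

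### B.2 The risk

We keep the notation of Appendix A.3. Write the rows of $L^0$ as $A\sqrt p\,U_0w_g$, where $U_0\in\mathbb R^{p\times r}$ has orthonormal columns and $|w_g|\le1$. At most $r/\kappa\le\kappa p$ rows of $U_0$ have squared norm greater than $\kappa$. Let $U$ be $U_0$ with these rows set to zero, and let $L^1$ be $L^0$ with the corresponding columns set to zero.

Then $(U,w)$ extends to a solution of (2), and evaluation at this solution is a pseudo-expectation. So $V^1=L^1\circ L^1$ belongs to $\mathcal V$. Redefine $z^0=(L^1,V^1)$. The difference $z-z^0$ equals $z$ on a fixed set of at most $s+\kappa q$ entries and vanishes elsewhere. By (4), $\mathbb Ee_0^2\le6(s+\kappa q)$.

Put $\Xi=\sup_{V\in\mathcal V}\langle G_2,V-V^1\rangle\ge0$. In (5), the term $i=2$ becomes $\langle G_2,\Delta_2\rangle\le\Xi$. On $\mathcal E$ we obtain
$$e_1^2-e_0^2\le4\lambda\sqrt{2r}\,(1+A^2)(e_0+e_1)+2\Xi ,$$
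and therefore $e_1^2\le C(e_0^2+A^4rN/\tau^2+\Xi)$. Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian averages give
$$\mathbb E\,\Xi\le\sqrt{2\pi}\;\mathbb E\|G_2\|_\infty\;\mathbb E\sup_{V\in\mathcal V}\langle\Gamma,V\rangle\le C_\delta A^2q\,p^{-(1-\delta)/k}\log(eq).$$
Inequality (8) holds unchanged. Since $\tau^2\le2\log(eq)$, $rN\le2qp^{\delta-1}$ and $\kappa\le p^{-(1-\delta)/k}$, the theorem follows from (1). ∎

All sums of squares used above have coefficients of polynomial size. It is therefore enough to solve the program to exponentially small error, which the ellipsoid method does in polynomial time.

## C Proofs for Section 4

### C.1 Two polynomials

Let $\chi(z)=\prod_iz_i$ on $\{\pm1\}^K$, with $z$ uniform. We say that a polynomial $f$ has *type* $(K,D,F,\epsilon_0)$ if $\deg f\le D$, $|f|\le F$ on the cube, and $\mathbb P(f\ne\chi)\le\epsilon_0$.

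**Lemma 3.** *There are polynomials of the following types.*

*(a) $(\rho D,\ D,\ 8^{\rho D},\ 2e^{-D/(2\rho)})$, for every integer $\rho\ge2$ and every even $D\geq2$.*

*(b) $(K,\ (K-1)/2,\ K,\ 1/(K+1))$, whenever $K+1\ge4$ is a power of two.*

*Proof.* (a) This is the interpolation used in [11]. Let $K=\rho D$, let $w$ be the number of negative coordinates, and let $w_0=(K-D)/2$. Put
$$f=(-1)^{w_0}\sum_{i=0}^D(-2)^i\binom{w-w_0}{i}.$$
By the binomial theorem, $f=\chi$ when $|w-K/2|\le D/2$. Hoeffding's inequality bounds the probability of the complement. Each binomial coefficient is at most $2^{K+i}$ in absolute value, so $|f|\le8^K$.

(b) Let $K+1=2^l$, and index the coordinates by the nonzero vectors $v\in\mathbb F_2^l$. Put
$$f(z)=-\sum_{u\ne0}\ \prod_{v\ne0:\ \langle u,v\rangle=0}z_v .$$
Each of these $K$ monomials has degree $(K-1)/2$. Let $\mathsf s(z)=\sum_{v:z_v=-1}v$ be the Hamming syndrome, which is uniform on $\mathbb F_2^l$. The monomial indexed by $u$ equals $\chi(z)(-1)^{\langle u,\mathsf s(z)\rangle}$. Summing over $u\neq0$ gives $f=\chi\cdot(1-2^l\mathbf 1_{\{\mathsf s=0\}})$. ∎

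### C.2 Proof of Theorem 3

Let $\operatorname{mmse}(h,b)$ be the Bayes risk, under squared loss, of estimating $b$ times a sum of $h$ independent uniform signs from one observation with standard Gaussian noise.

**Lemma 4.** *Assume H3 and (R). Let $f$ have type $(K,D,F,\epsilon_0)$, and let $h\ge1$, $b>0$ and $\gamma\in(0,1]$ be fixed, with*
$$D/\delta<K/2,\qquad hb(F+1)\le A,\qquad \gamma h\epsilon_0<\epsilon .$$
*Then every efficient estimator satisfies $\liminf q^{-1}\sup_{\mathcal M}\mathcal R\ge\gamma\operatorname{mmse}(h,b)$.*

*Proof.* Choose $\beta\in(D/\delta,K/2)$ and a small $\eta>0$ with $\gamma h(\epsilon_0+\eta)<\epsilon$. Let $\nu=\lceil p^{1/\beta}\rceil$. We are given $h$ independent instances $(T^i,y^i)$, which are either all null or all planted. By H3 and a hybrid argument with $h$ steps, the two cases can be distinguished only with advantage $o(1)$.

*The test.* Let $m'=\lfloor\gamma m\rfloor$. For each $g\le m'$ and $i\le h$, generate planted labels $y^{g,i}$ on the tuples $T^i$, using a fresh secret and fresh noise. Choose $g^*$ uniformly in $\{1,\dots,m'\}$, and replace each $y^{g^*,i}$ by the given $y^i$. Put
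$$\mu_{gj}=b\sum_{i\le h}y_j^{g,i}\quad(g\le m'),\qquad \mu_{gj}=0\quad(g>m').$$
Simulate $Y$ from $M^0=\sigma J\mu$. The rounded data can be sampled efficiently with negligible error in total variation. Run the estimator, and let $\hat\mu$ be $J^\top\hat M/\sigma$ clipped to $[-hb,hb]$. Accept with probability $\ell/(2hb)^2$, where
$$\ell=\frac1p\sum_j(\hat\mu_{g^*j}-\mu_{g^*j})^2 .$$
Since this test is efficient, the two expectations of $\ell$ differ by $o(1)$.

*Null case.* The entries $\mu_{g^*j}$ are independent of each other, of $g^*$ and of the other rows. Hence $\mathbb E\ell\ge\operatorname{mmse}(h,b)$.

*Planted case.* Let $x^{g,i}$ be the secret behind $y^{g,i}$. Put
$$L_{gj}=b\sum_{i\le h}f\big(x^{g,i}|_{T_j^i}\big)\quad(g\le m'),\qquad L_{gj}=0\quad(g>m'),$$
and $S=\mu-L$. The entries of $L$ and $S$ are at most $hb(F+1)\le A$ in absolute value. Each $L_{gj}$ is a linear combination of monomials of degree at most $D$ in the $x^{g,i}$, with coefficients that do not depend on $g$. Thus $\operatorname{rank}L\le h(\nu+1)^D=o(p^\delta)$.

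Given the tuples, the first $m'$ rows of $S$ are independent. Each has an expected fraction of nonzero entries at most $h(\epsilon_0+\eta)$. By Hoeffding's inequality, $\|S\|_0\le s$ with probability tending to one. On that event $M^0\in\mathcal M$, with $\Theta=\sigma JL$ and $\alpha=\sigma S/\sqrt d$.

In the planted case $g^*$ is independent of $(\mu,Y)$. Therefore $\mathbb E\ell\le(m'p)^{-1}\sup_{\mathcal M}\mathcal R+o(1)$. Comparing the two cases proves the lemma. ∎

*Choice of $h$ and $b$.* Let $\varphi$ be the standard Gaussian density, and let $\vartheta$ be $b$ times a sum of $h$ signs. With $f_i(y)=\mathbb E[\vartheta^i\varphi(y-\vartheta)]$,
$$\operatorname{mmse}(h,b)=\int(f_2-f_1^2/f_0)\,dy ,$$
and the integrand is nonnegative. Take $b=b_0/\sqrt h$ with $b_0\geq1$. The central limit theorem and Fatou's lemma give $\liminf_h\operatorname{mmse}(h,b)\ge b_0^2/(1+b_0^2)$. We can thus fix $h$ and $b$, depending only on $\xi$, with $hb\ge1$ and $\operatorname{mmse}(h,b)\ge1-\xi$.

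*Statement (i).* Use Lemma 3(a) with $\rho=\lfloor2/\delta\rfloor+1\le3/\delta$, so that $D/\delta<K/2$. Let $D$ be the least positive even integer with $2he^{-D/(2\rho)}<\epsilon$. Then
$$hb(F+1)\le C_{\xi,\delta}\,\epsilon^{-5\rho^2}\le C_{\xi,\delta}\,\epsilon^{-45/\delta^2}.$$
Under (i), with a large enough constant, Lemma 4 applies with $\gamma=1$.

*Statement (ii).* Use Lemma 3(b), with $K+1$ the largest power of two not exceeding $A/(hb)$. If $\epsilon A\ge4h^2b$, then $K\ge3$ and $h\epsilon_0\le2h^2b/A<\epsilon$. Since $K<A$, we have $\delta>1-1/K$, which is the condition $D/\delta<K/2$. Lemma 4 applies with $\gamma=1$.

For the last assertion, use the same construction with $h=b=1$ and $\gamma=\min(1,\epsilon A/3)$. ∎

### C.3 Proof of Proposition 2

Here put $\tau^2=8\log(e+q/(sA))$ and $\lambda=C\sqrt N$. Let $(\hat L,\hat S)$ minimize
$$\tfrac12\|\bar Y-L'-S'\|_F^2+\lambda\|L'\|_\star+\tau\|S'\|_1\quad\text{subject to }\|S'\|_\infty\le A,$$
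and let $\hat\mu=\hat L+\hat S$. Write $\Delta=\hat\mu-\mu$ and $x=\|\hat S-S\|_1$. Then
$$\|\hat L-L\|_F\le\|\Delta\|_F+\sqrt{2Ax},\qquad \|S\|_1-\|\hat S\|_1\le2sA-x .$$

Split $Z=Z'+Z''$ with $Z''=\mathsf T_{\tau/2}(Z)$. We have $\|Z'\|_\infty\le\tau/2$, and $\mathbb E\|Z''\|_F^2\le sA$ by Lemma 1(c). On the event $\|Z'\|\le\lambda$, comparing objective values and using Lemma 1(b) gives
$$\tfrac12\|\Delta\|_F^2\le\big(\|Z''\|_F+2\lambda\sqrt{2r}\big)\|\Delta\|_F+\big(4\lambda\sqrt{rAx}-\tau x/2\big)+2\tau sA .$$
The middle term is at most $8\lambda^2rA/\tau$. Hence $\|\Delta\|_F^2\le C(\|Z''\|_F^2+ArN+\tau sA)$.

The complementary event has probability at most $CN^{-4}$. Optimality in $L'$ always gives $\|\bar Y-\hat\mu\|\le\lambda$, so $\|\Delta\|_F\le\|Z\|_F+\lambda\sqrt N$. By the Cauchy–Schwarz inequality, this event contributes $O(1)$ to the risk. Apply (1). ∎

### C.4 Proof of Proposition 3

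Take $\sigma=1$. The fit $\hat M(Y)$ minimizes $\tfrac12\|Y-M\|_F^2+\mathcal P(M)$, where $\mathcal P(M)$ is the least penalty of a decomposition of $M$. The function $\mathcal P$ is a seminorm, and $\mathcal P\le\lambda_L\|\cdot\|_\star$. Passing to subsequences, it suffices to treat two cases.

*Case 1: $\lambda_L\le\sqrt q\,p^{-\delta/3}$.* Let $\Theta$ have rank at most $p^{\delta/2}$ and $\|\Theta\|_\infty\le a$. The matrices $\hat M(Y)$ and $\hat M(Y+\Theta)-\Theta$ minimize two $1$-strongly convex functions that differ uniformly by at most $\mathcal P(\Theta)$. Therefore
$$\|\hat M(Y+\Theta)-\Theta-\hat M(Y)\|_F^2\le2\lambda_L\|\Theta\|_\star\le2Aq\,p^{-\delta/12}=o(q).$$
So deleting such an interaction from $M^0$ changes $\sqrt{\mathcal R}$ by $o(\sqrt q)$, and it leaves a matrix of $\mathcal M^\perp$. The fit is efficient up to negligible error. Theorem 3(i), applied with $\delta/2$, gives the claim.

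*Case 2: $\lambda_L>\sqrt q\,p^{-\delta/3}$.* Take a Hadamard matrix of order in $(r/2,r]$, and repeat its rows and columns as evenly as possible. This gives an $m\times p$ sign matrix $H$ of rank at most $r$ with $\|H\|\le C\sqrt{q/r}$. Let $\alpha=0$ and $M^0=A\,JH\in\mathcal M^\perp$.

If the interaction is held at zero, (3) is minimized by the fit $J\mathsf T_\tau(\bar Y)$, where $\tau=\lambda_S/\sqrt d$. The residual is
$$(I-JJ^\top)E+J\{\bar Y-\mathsf T_\tau(\bar Y)\}.$$
The matrix in braces has mean $c'H$ with $0\le c'\le A$, and its fluctuations are independent and sub-Gaussian. By Lemma 1(a), with probability tending to one the residual has operator norm $O(A\sqrt{q/r}+\sqrt{n+p})=o(\lambda_L)$. On that event the zero interaction is optimal in (3).

The loss is then a sum of $q$ independent copies of $(\mathsf T_\tau(A+z)-A)^2$, with $z\sim\mathcal N(0,1)$, and their variance is bounded uniformly in $\tau$. We bound their mean from below.

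- If $\tau\le A/2$, the error equals $z-\tau$ on $\{|z|\le A/2\}$, so the mean is at least $\mathbb E[z^2\mathbf 1_{\{|z|\le A/2\}}]$.
- If $\tau>A/2$, the error is at most $-A/2$ on $\{z\le0\}$, so the mean is at least $A^2/8$.

Both bounds exceed $1-\xi$ when $A$ is large, and Chebyshev's inequality concludes. ∎
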